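# A Short Proof of Asymptotic Normality for Two-Scale Distributional Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-scale distributional nearest neighbors (TDNN) estimator combines two bagged nearest neighbor estimators so that their leading biases cancel. Demirkaya et al. (2024) bounded the remaining bias and established asymptotic normality, using Hoeffding's decomposition for U-statistics of diverging order. We give a short, elementary proof of their theorem over the full range of subsampling scales. The errors enter the estimator as an i.i.d. sum with deterministic weights, to which the Lindeberg theorem applies directly. The covariates are handled by one beta integral, used once for the bias and once for the variance. No projection of a U-statistic is needed. The proof also removes a tail condition on the covariates and determines the normalizing sequence up to the error variance.

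## 1 Introduction

Nearest neighbor rules are among the simplest methods of nonparametric regression; see Biau and Devroye (2015) for a general account. Averaging the 1-nearest neighbor rule over all subsamples of size $s$ gives the bagged estimator of Steele (2009) and Biau et al. (2010), also called the distributional nearest neighbors (DNN) estimator. In dimension $d$, its leading bias is proportional to $s^{-2/d}$. Demirkaya et al. (2024) cancel this term by combining two scales. Their main result, Theorem 3 of that paper, bounds the bias of the resulting TDNN estimator and shows that it is asymptotically normal at rate $(s/n)^{1/2}$.

Their analysis of the bias and the limiting distribution rests on nine lemmas. For the bias, they condition the regression function on spheres, expand a ratio of surface integrals, and expand moments of the nearest neighbor distance separately for $d=1$, $d=2$ and $d\ge3$. For normality, they construct a single U-statistic kernel for both scales, apply Hoeffding's decomposition, and compare the variance of the kernel with that of its Hájek projection.

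The subsequent work known to us also proceeds through projections. Peng et al. (2022) give a general normality criterion for U-statistics of diverging order. Mayala et al. (2024) treat the bagged nearest neighbor rule with binary responses, and point out that the Lindeberg condition for the projection needs its own verification. Juergens (2025) extends the jackknife theory for TDNN, taking the normality theorem as an input.

We prove the theorem from two short lemmas, by separating the errors from the covariates at the outset. The error part is a weighted i.i.d. sum, and all we need to know about the weights follows from the chance that a random subset misses a fixed set. The covariate part can be much larger than $(s/n)^{1/2}$, so we must show that it concentrates around its mean. Averaging over disjoint blocks reduces this to the second moment of $\mu-\mu(x)$ at one nearest neighbor, where $\mu$ is the regression function and $x$ the target point. The bias is the first moment of the same variable, and one lemma evaluates both in every dimension.

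The individual tools are known. The split into errors and covariates is standard for weighted nearest neighbors, and the closest precedent for our route is Biau and Devroye (2015, Chapter 14), who obtain normality under general conditions on the weights. The block representation is due to Hoeffding (1963, Section 5). Okuno and Shimodaira (2020) expand ball averages in even powers of the radius, and Berrett et al. (2019) use beta integrals in the mass of a ball to expand the bias of entropy estimators. Our contribution is an arrangement of these tools that makes the two-scale kernel, the projections, the conditioning on spheres and the case analysis unnecessary.

Section 2 fixes the model. Section 3 states the results, with Theorems 1–4 numbered as in Demirkaya et al. (2024). Section 4 gives a variance estimator, and Section 5 discusses the scope of the argument. The theorems are proved in Appendix A and the two lemmas in Appendix B.

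## 2 Model setting

We observe pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ from the model
$$
Y=\mu(X)+\epsilon, \tag{1}
$$
where $X$ has a Lebesgue density $f$ on $\mathbb R^d$. The dimension $d$ and the target point $x$ are fixed, and we suppress $x$ in the notation for estimators.

### 2.1 Distributional nearest neighbors (DNN)

Let $(X_{(i)},Y_{(i)})$ be the observation whose covariate is $i$th closest to $x$ in Euclidean distance. Ties have probability zero. For a nonempty set $I\subset\{1,\dots,n\}$, let $j(I)$ be the index in $I$ whose covariate is closest to $x$. The DNN estimator at scale $1\le s\le n$ is
$$
D_n(s)=\binom ns^{-1}\sum_{|I|=s}Y_{j(I)}=\sum_{i=1}^n p_i(s)\,Y_{(i)}. \tag{2}
$$
Here
$$
p_i(s)=\mathbb P(\min S=i)=\binom{n-i}{s-1}\Big/\binom ns ,
$$
with $S$ a uniformly random $s$-element subset of $\{1,\dots,n\}$. The second form in (2), due to Steele (2009), follows by labeling the observations by their ranks.

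## 3 Two-scale distributional nearest neighbors

### 3.1 Two-scale DNN

For scales $s_1<s_2$, put
$$
c=(s_1/s_2)^{2/d},\qquad w_1=-\frac{c}{1-c},\qquad w_2=\frac1{1-c}. \tag{3}
$$
Then $w_1\le0$, $w_1+w_2=1$ and $w_1s_1^{-2/d}+w_2s_2^{-2/d}=0$. The TDNN estimator is
$$
D_n(s_1,s_2)=w_1D_n(s_1)+w_2D_n(s_2)=\sum_{i=1}^nW_iY_{(i)}, \tag{4}
$$
with the deterministic weights $W_i=w_1p_i(s_1)+w_2p_i(s_2)$.

### 3.2 Accuracy and asymptotic distributions

We work under two conditions.

**Condition 1.** The functions $f$ and $\mu$ are four times continuously differentiable on a ball centered at $x$, with $f(x)>0$, and $\mathbb EY^2<\infty$. The error $\epsilon$ is independent of $X$, with mean zero and variance $\sigma_\epsilon^2\in(0,\infty)$.

**Condition 2.** The $n$ observations are independent copies of the pair $(X,Y)$ in (1).

These follow from Conditions 2 and 3 of Demirkaya et al. (2024). Their remaining assumption, an exponential tail bound for $\|X-x\|$, is not needed.

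Let $V_d$ be the volume of the unit ball and $\Delta$ the Laplacian, and set
$$
\beta=\min\{4/d,\;1+2/d\}=\begin{cases}3,&d=1,\\ 4/d,&d\ge2.\end{cases}
$$
The first two theorems concern a single scale.

**Theorem 1.** *Under Conditions 1–2, the bias $B(s)=\mathbb ED_n(s)-\mu(x)$ satisfies, as $s\to\infty$,*
$$
B(s)=b\,s^{-2/d}+O(s^{-\beta}),\qquad
b=\Gamma(1+2/d)\,\frac{f(x)\Delta\mu(x)+2\nabla\mu(x)^T\nabla f(x)}{2d\,V_d^{2/d}f(x)^{1+2/d}}.
$$

**Theorem 2.** *Under Conditions 1–2, let $s\to\infty$ with $s=o(n)$. Then $\sigma_n^2=\sigma_\epsilon^2\sum_ip_i(s)^2$ is of exact order $s/n$, and*
$$
\frac{D_n(s)-\mu(x)-B(s)}{\sigma_n}\xrightarrow{\ \mathscr D\ }N(0,1).
$$

The next statement is the main theorem.

**Theorem 3.** *Under Conditions 1–2, let $s_2\to\infty$ with $s_2=o(n)$, and let $s_1/s_2$ stay in a fixed interval $[c_1,c_2]\subset(0,1)$. Put*
$$
\sigma_n^2=\sigma_\epsilon^2\sum_{i=1}^nW_i^2,\qquad \Lambda=\mathbb ED_n(s_1,s_2)-\mu(x).
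$$
*Then $\sigma_n^2$ is of exact order $s_2/n$, the bias satisfies $\Lambda=O(s_1^{-\beta}+s_2^{-\beta})$, and*
$$
\frac{D_n(s_1,s_2)-\mu(x)-\Lambda}{\sigma_n}\xrightarrow{\ \mathscr D\ }N(0,1). \tag{5}
$$
*Moreover, $\operatorname{Var}D_n(s_1,s_2)/\sigma_n^2\to1$.*

The original theorem asserts (5), with the same bound on $\Lambda$, for some sequence $\sigma_n$ of this order. Theorem 3 therefore contains it. The bound on the mean-squared error follows as well.

**Theorem 4.** *In the setting of Theorem 3, for all large $n$,*
$$
\mathbb E\{D_n(s_1,s_2)-\mu(x)\}^2\le\frac8{(1-c)^2}\Big\{C^2c^{\,2-\beta d}s_2^{-2\beta}+\sigma_\epsilon^2\frac{s_2}n\Big\},
$$
*where $C$ depends only on $d$, $f(x)$, and bounds near $x$ for the first four derivatives of $f$ and $\mu$.*

Choosing $s_2$ of order $n^{1/(1+2\beta)}$ gives a root mean-squared error of $O(n^{-4/(d+8)})$ when $d\ge2$ and $O(n^{-3/7})$ when $d=1$.

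## 4 A variance estimate for two-scale DNN

The only unknown in $\sigma_n$ is $\sigma_\epsilon$. It can be estimated from the responses nearest to $x$, in the spirit of the plug-in principle of Portier (2021).

**Theorem 5.** *In the setting of Theorem 3, let $k\to\infty$ with $k=o(n)$. Let $\hat\sigma_\epsilon$ be the standard deviation of the empirical distribution of $Y_{(1)},\dots,Y_{(k)}$, and put $\hat\sigma_n^2=\hat\sigma_\epsilon^2\sum_iW_i^2$. Then $\hat\sigma_n/\sigma_n\to1$ in probability.*

If also $n=o(s_2^{1+2\beta})$, then $\Lambda=o(\sigma_n)$. Normal confidence intervals for $\mu(x)$ with standard error $\hat\sigma_n$ are then asymptotically valid.

## 5 Discussion

The proof explains why $d=1$ is exceptional. By Lemma 1 below,
$$
B(s)=b\gamma_s+O(s^{-4/d}),\qquad \gamma_s=\frac{\Gamma(s+1)}{\Gamma(s+1+2/d)},
$$
in every dimension. The exponent $3$ comes only from replacing $\gamma_s$ by $s^{-2/d}$. This loss can be avoided by using gamma ratios in the weights, as Berrett et al. (2019) do for entropy estimation. For $d=1$, replace $c$ in (3) by
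$$
\frac{\gamma_{s_2}}{\gamma_{s_1}}=\frac{(s_1+1)(s_1+2)}{(s_2+1)(s_2+2)}.
$$
Then $w_1,w_2$ stay bounded and $w_1\gamma_{s_1}+w_2\gamma_{s_2}=0$, so $\Lambda=O(s_2^{-4})$. The variance and normality arguments in Section A.2 apply unchanged. Taking $s_2$ of order $n^{1/9}$ improves the rate from $n^{-3/7}$ to $n^{-4/9}$.

Our argument relies on the independence of $\epsilon$ and $X$, which the original theorem also assumes, and on weights that depend only on ranks. Projection methods remain useful for general ensembles. We have not reproved the separate jackknife and bootstrap results of Demirkaya et al. (2024).

## A Proofs of main results

Beyond elementary calculus and probability, we use two textbook facts.

* **Stirling's formula.** For fixed $a>0$, $\Gamma(s+1)/\Gamma(s+1+a)=s^{-a}\{1+O(1/s)\}$ as $s\to\infty$.
* **The Lindeberg theorem** (Billingsley, 1995, Theorem 27.2). For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be independent and centered, with variances summing to one. If $\sum_i\mathbb E[\xi_{ni}^2\mathbf 1\{|\xi_{ni}|>\eta\}]\to0$ for every $\eta>0$, then $\sum_i\xi_{ni}$ converges in distribution to $N(0,1)$.

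Write $h=\mu-\mu(x)$, so that $h(x)=0$ and $\mathbb Eh(X)^2<\infty$. Let $N_s$ be the point of $X_1,\dots,X_s$ closest to $x$, and let $\epsilon_{(i)}=Y_{(i)}-\mu(X_{(i)})$. Using the second form in (2) for the errors and the first for the covariates gives
$$
D_n(s)-\mu(x)=\sum_{i=1}^np_i(s)\epsilon_{(i)}+T(s),\qquad
T(s)=\binom ns^{-1}\sum_{|I|=s}h(X_{j(I)}). \tag{A.1}
$$
Given the covariates, the ranking is a fixed permutation of i.i.d. errors. Hence $\epsilon_{(1)},\dots,\epsilon_{(n)}$ are i.i.d. copies of $\epsilon$, independent of the covariates.

### A.1 Proof of Theorem 1

By (A.1), $B(s)=\mathbb ET(s)=\mathbb Eh(N_s)$. Since $h(x)=0$, we have
$$
\Delta(hf)(x)=f(x)\Delta\mu(x)+2\nabla\mu(x)^T\nabla f(x).
$$
Lemma 1 with $g=h$ therefore gives $B(s)=b\gamma_s+O(s^{-4/d})$. By Stirling's formula, $\gamma_s=s^{-2/d}+O(s^{-1-2/d})$, and the theorem follows. ∎

### A.2 Proofs of Theorems 2 and 3

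In Theorem 3, $K=|w_1|+|w_2|=(1+c)/(1-c)$ is bounded, because $c\le c_2^{2/d}<1$. By Theorem 1 and (3), the leading terms in $\Lambda=w_1B(s_1)+w_2B(s_2)$ cancel, leaving $\Lambda=O(s_1^{-\beta}+s_2^{-\beta})$.

From here on we use only that $s_1\le s_2=o(n)$, $s_1\to\infty$, $w_1\le0$, $w_1+w_2=1$, and $K$ is bounded. Theorem 2 is thus covered by taking $s_1=s_2=s$ and $w_1=0$. Lemma 2 shows that $\sigma_n^2$ is of exact order $s_2/n$. By (A.1),
$$
D_n(s_1,s_2)-\mu(x)-\Lambda=\sum_{i=1}^nW_i\epsilon_{(i)}+\sum_{l=1}^2w_l\{T(s_l)-\mathbb ET(s_l)\}. \tag{A.2}
$$

*The first sum is asymptotically normal.* Put $\xi_{ni}=W_i\epsilon_{(i)}/\sigma_n$. These variables are independent and centered, and their variances sum to one. By Lemma 2,
$$
\delta_n=\max_i|W_i|/\sigma_n=O\big((s_2/n)^{1/2}\big)\to0 .
$$
For every $\eta>0$, dominated convergence gives
$$
\sum_i\mathbb E\big[\xi_{ni}^2\mathbf 1\{|\xi_{ni}|>\eta\}\big]\le\sigma_\epsilon^{-2}\,\mathbb E\big[\epsilon^2\mathbf 1\{|\epsilon|>\eta/\delta_n\}\big]\to0,
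$$
so the Lindeberg theorem applies.

*The second sum is negligible.* Let $s\in\{s_1,s_2\}$ and $m=\lfloor n/s\rfloor\ge n/(2s)$. Independently of the data, permute $1,\dots,n$ uniformly at random, and let $I_1,\dots,I_m$ be the first $m$ consecutive blocks of length $s$. Set
$$
A=\frac1m\sum_{t=1}^mh(X_{j(I_t)}).
$$
Each block is a uniform $s$-subset, so $\mathbb E(A\mid\text{data})=T(s)$. The blocks are disjoint, so given the permutation, $A$ is an average of $m$ independent copies of $h(N_s)$. Conditional expectation does not increase variance, and hence
$$
\operatorname{Var}T(s)\le\operatorname{Var}A=\frac{\operatorname{Var}h(N_s)}m\le\frac{2s}n\,\mathbb Eh(N_s)^2 .
$$
Lemma 1 with $g=h^2$ gives $\mathbb Eh(N_s)^2\to0$. Since $K$ is bounded, the second sum in (A.2) has mean zero and variance $o(s_2/n)=o(\sigma_n^2)$.

Slutsky's lemma now gives (5). The two sums in (A.2) are independent, so we also obtain $\operatorname{Var}D_n(s_1,s_2)=\sigma_n^2\{1+o(1)\}$. ∎

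### A.3 Proof of Theorem 4

By Section A.1 and the remark after Lemma 1, $|B(s)-bs^{-2/d}|\le Cs^{-\beta}$ for large $s$, with $C$ as described. Since $s_1=c^{d/2}s_2$ and $\beta d>2$,
$$
|\Lambda|\le\frac{C\,(c\,s_1^{-\beta}+s_2^{-\beta})}{1-c}\le\frac{2C\,c^{1-\beta d/2}}{1-c}\,s_2^{-\beta}.
$$
By Theorem 3 and Lemma 2, the variance is at most $2K^2\sigma_\epsilon^2s_2/n$ for large $n$, and $K\le2/(1-c)$. Adding the squared bias gives the result. ∎

### A.4 Proof of Theorem 5

Every fixed ball centered at $x$ has positive mass. As $k=o(n)$, it contains at least $k$ covariates with probability tending to one. By continuity of $h$, it follows that $M=\max_{i\le k}|h(X_{(i)})|\to0$ in probability.

By the triangle inequality, $\hat\sigma_\epsilon$ differs by at most $M$ from the empirical standard deviation of $\epsilon_{(1)},\dots,\epsilon_{(k)}$. The latter tends to $\sigma_\epsilon$ in probability by the law of large numbers. ∎

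## B Two key lemmas and their proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Assume Conditions 1–2. Let $g$ be four times continuously differentiable near $x$, with $g(x)=0$ and $\mathbb E|g(X)|<\infty$. Then, as $s\to\infty$,*
$$
\mathbb Eg(N_s)=\frac{\Gamma(1+2/d)\,\Delta(gf)(x)}{2d\,V_d^{2/d}f(x)^{1+2/d}}\,\gamma_s+O(s^{-4/d}),\qquad
\gamma_s=\frac{\Gamma(s+1)}{\Gamma(s+1+2/d)}.
$$

*Proof.* Let $R=\|X-x\|$, let $F$ be its distribution function, which is continuous, and put
$$
G(u)=\mathbb E\big[g(X)\mathbf 1\{F(R)\le u\}\big],\qquad 0\le u\le1 .
$$
A sample point at distance $r$ is the nearest of $s$ points with probability $\{1-F(r)\}^{s-1}$. For $s\ge2$, symmetry and Fubini's theorem therefore give
$$
\mathbb Eg(N_s)=s\,\mathbb E\big[g(X)\{1-F(R)\}^{s-1}\big]=s(s-1)\int_0^1G(u)(1-u)^{s-2}\,du. \tag{B.1}
$$

If $\psi$ is four times continuously differentiable near $x$, Taylor's formula gives, as $r\to0$,
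$$
\int_{\|z\|\le r}\psi(x+z)\,dz=V_dr^d\Big\{\psi(x)+\frac{\Delta\psi(x)}{2(d+2)}\,r^2+O(r^4)\Big\}. \tag{B.2}
$$
Indeed, the linear, cubic and mixed quadratic monomials integrate to zero by symmetry, and each $z_i^2$ integrates to $V_dr^{d+2}/(d+2)$.

Since $f$ is positive near $x$, $F$ is strictly increasing near $0$. Each small $u>0$ thus equals $F(r)$ for a unique $r$, and $G(u)$ is the integral of $gf$ over the ball of radius $r$ about $x$. Taking $\psi=f$ in (B.2) gives $u=f(x)V_dr^d\{1+O(r^2)\}$, and hence
$$
r=\Big(\frac u{f(x)V_d}\Big)^{1/d}\{1+O(u^{2/d})\}.
$$
Taking $\psi=gf$, which vanishes at $x$, now gives
$$
G(u)=\kappa u^{1+2/d}+O(u^{1+4/d}),\qquad
\kappa=\frac{\Delta(gf)(x)}{2(d+2)V_d^{2/d}f(x)^{1+2/d}}. \tag{B.3}
$$
Because $|G|\le\mathbb E|g(X)|$, enlarging the implied constant makes (B.3) valid on all of $[0,1]$.

Insert (B.3) into (B.1) and use the beta integral
$$
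s(s-1)\int_0^1u^{1+a}(1-u)^{s-2}\,du=\Gamma(2+a)\,\frac{\Gamma(s+1)}{\Gamma(s+1+a)}.
$$
The choice $a=2/d$ gives the stated main term, since $\Gamma(2+2/d)=\frac{d+2}d\,\Gamma(1+2/d)$. The choice $a=4/d$, with Stirling's formula, bounds the remainder by $O(s^{-4/d})$. ∎

*Remark.* On a sufficiently small interval $[0,u_0]$, the constant in (B.3) depends only on $d$, $f(x)$, and local bounds for the first four derivatives of $f$ and $g$. The range $u>u_0$ adds only $O(s(1-u_0)^{s-1})$ to the remainder. For large $s$, the constant in Lemma 1 can therefore be chosen to depend on those quantities alone.

### B.2 Lemma 2 and its proof

**Lemma 2.** *Let $1\le s_1\le s_2\le n$, $w_1\le0$, $w_1+w_2=1$ and $K=|w_1|+|w_2|$. Then the weights $W_i=w_1p_i(s_1)+w_2p_i(s_2)$ satisfy*
$$
\max_i|W_i|\le K\frac{s_2}n,\qquad \frac{s_2}{8n}\le\sum_{i=1}^nW_i^2\le K^2\frac{s_2}n .
$$

*Proof.* We have $0\le p_i(s)\le\mathbb P(i\in S)=s/n$ and $\sum_ip_i(s)=1$. Hence $\max_i|W_i|\le Ks_2/n$ and $\sum_i|W_i|\le K$. Multiplying these two bounds gives the upper bound on $\sum_iW_i^2$.

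For the lower bound, let $k=\lceil n/s_2\rceil\le2n/s_2$ and $q(s)=\sum_{i>k}p_i(s)$. This is the probability that $s$ draws without replacement all miss $\{1,\dots,k\}$. It is therefore nonincreasing in $s$, and $q(s_2)\le(1-k/n)^{s_2}\le e^{-1}$. Since $w_1\le0$,
$$
\sum_{i\le k}W_i=1-w_1q(s_1)-w_2q(s_2)\ge1-q(s_2)\ge\tfrac12 .
$$
The Cauchy–Schwarz inequality gives $\sum_iW_i^2\ge1/(4k)\ge s_2/(8n)$. ∎
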